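# The EM/MPM Algorithm with One Gibbs Sweep per Stage: Analysis for Large Images and Worst-Case Examples

Claude

*Autonomous unpublished manuscript*

This paper strengthens the convergence theorem of Comer and Delp for the EM/MPM algorithm, which fits a Gaussian hidden Potts model by alternating Gibbs sampling with EM updates. Their theorem requires an unspecified, large number of sweeps at every stage. We show that on large images one sweep per stage is enough, in the following sense. Assume gray levels in $[0,1]$ and a positive floor on the class variances. The image is otherwise arbitrary, as are the interaction parameter, the scan order and the dimension $d\ge2$. Once the numbers of stages and of pixels exceed $\exp(C\varepsilon^{-2(d-1)})$, with high probability all but a fraction $\varepsilon$ of the estimates lie within $\varepsilon$ of a point that exact EM moves by at most $2\varepsilon$. If the algorithm starts in a likelihood basin of a well-conditioned EM estimate, and a burn-in is used, then on large images the last iterate is close to that estimate with high probability. The number of stages needed depends on the image only through the depth of the basin and a condition number. Two examples with strong interaction show that the power of $\varepsilon$ is optimal, and that with three sweeps per stage the algorithm can oscillate for a time exponential in the number of pixels.

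## 1 INTRODUCTION

This paper concerns parameter estimation in statistical image segmentation. Each pixel has a hidden class label, the labels form a Markov random field, and the gray levels in each class are modeled as Gaussian with unknown mean and variance. The EM algorithm for these parameters needs the posterior marginals of the labels, which cannot be computed in practice. The EM/MPM algorithm replaces them at stage $p$ by averages over $T_p$ sweeps of a Gibbs sampler.

The main theorem of Comer and Delp [1, Theorem 2] states that the final estimate $\Theta(P)$ is within $\varepsilon$ of the EM estimate $\theta^*$ if $P$ and all the $T_p$ are large enough. It gives no bound on the $T_p$, and the authors caution that the values it requires need not be finite. Their experiments use $T_p=3$.

The algorithm is an instance of Monte Carlo EM [2], for which more is known. Chan and Ledolter [3] fix the data and let the simulation length tend to infinity. Fort and Moulines [4] prove almost sure convergence when the simulation length grows with the stage, and Forbes and Fort [5] study related algorithms for hidden Markov random fields. Short simulations are allowed if the update is damped by small step sizes [6], but the finite-time bounds then involve ergodicity constants of the sampler [7], which can deteriorate as the image grows. The large-sample theory of stochastic EM [8] uses one draw per stage, but the draw is exact and the observations are independent. Closest to our approach is the work of Caprio and Johansen [9], who analyze EM with one Langevin step per iteration. They assume a logarithmic Sobolev inequality, and their update uses the exact law of the sampler instead of a sample.

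We prove three results that need no mixing assumption and no assumption that the image follows the model. They require bounded gray levels and a floor on the variances.

1. With a number of sweeps that does not depend on the image, a stage is with high probability an exact EM step, up to small perturbations of its input, its output and the class costs (Theorem 1).
2. With one sweep per stage, on a large image and from any starting point, most estimates are approximate fixed points of EM. The number of stages needed does not depend on the image (Theorem 2).
3. With one sweep per stage, on a large image, the conclusion $|\Theta(P)-\theta^*|<\varepsilon$ of [1] holds with high probability, provided that the algorithm starts in a likelihood basin of a well-conditioned $\theta^*$ and a burn-in is used (Theorem 3).

We also give two examples. The first shows that the dependence on the accuracy in Theorems 1 and 2 is optimal up to the constant in the exponent. The second shows that Theorem 2 is false for three sweeps per stage.

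Several ideas in the proofs are borrowed. Neal and Hinton [10] showed that a partial E-step still improves a free energy. Holley [11] used the free energy per site to study lattice dynamics that need not mix, and Liu et al. [12] developed a related method for finite chains. Our estimate for one sweep combines recursive cutting along separators [13], the Holley–Stroock perturbation argument [14], and the duality between entropy and norm inequalities [15]. The first example adapts Schonmann's metastability argument [16].

Section 2 gives the models, Section 3 reviews the MPM and EM algorithms, and Section 4 defines the EM/MPM algorithm. The convergence results are in Section 5 and the examples are in Section 6. The proofs are in the appendices.

## 2 IMAGE MODELS

The pixel lattice is a box $S=\prod_{i=1}^d\{1,\dots,N_i\}$ with $d\ge2$ and $N=|S|\ge2$. We write $r\sim s$ for nearest neighbors.

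### 2.1 Markov Random Field Model

A label field is an element $x$ of $\{1,\dots,L\}^S$. As in [1], its prior probability is

$$p_X(x)=\frac1z\exp\Big(-\beta\sum_{r\sim s}\mathbf 1[x_r\ne x_s]-\sum_s\gamma_{x_s}\Big).\tag{1}$$

The interaction parameter $\beta$ and the class costs $\gamma=(\gamma_k)$ are known real numbers.

### 2.2 Model for Observed Image

The observed image is any $y\in[0,1]^S$. It is fixed throughout, and probabilities refer to the randomness of the algorithm.

The parameter vector is $\theta=(\mu_1,\sigma_1^2,\dots,\mu_L,\sigma_L^2)$. Since the likelihood is unbounded as a variance tends to zero, we fix a floor $\sigma_0^2\in(0,1)$ and put $\Omega_\theta=([0,1]\times[\sigma_0^2,1])^L$. Let $\Omega^+$ be the set of points within Euclidean distance $\sigma_0^2/2$ of $\Omega_\theta$. With $\phi$ the Gaussian density, define

$$w_\theta(x)=p_X(x)\prod_s\phi(y_s;\mu_{x_s},\sigma^2_{x_s}),\quad Z_\theta=\sum_xw_\theta(x),\quad \pi_\theta=\frac{w_\theta}{Z_\theta},\quad \ell(\theta)=\frac{\log Z_\theta}{N}.\tag{2}$$

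Thus $\pi_\theta$ is the posterior and $\ell$ is the log-likelihood per pixel.

The letters $C$ and $c$ denote positive constants that depend only on $d,L,\beta,\gamma,\sigma_0$. They may change from line to line unless they carry a subscript. On $\Omega^+$, the function $\log\phi$ and its first two derivatives are bounded by $C$. Hence $|\log w_\theta(x)|\le CN$, the function $\log w_\theta(x)$ is $CN$-Lipschitz in $\theta$, and every single-pixel conditional probability of $\pi_\theta$ is at least $c$.

## 3 OVERVIEW OF THE MPM AND EM ALGORITHMS

### 3.1 MPM Segmentation Algorithm

The MPM segmentation gives each pixel the label with the largest posterior marginal, and the marginals are estimated by Gibbs sampling. Fix any ordering of $S$. A *sweep* visits each pixel once in this order and redraws its label from its conditional distribution under $\pi_\theta$. Let $K_\theta$ be the transition matrix of a sweep. Then $\pi_\theta K_\theta=\pi_\theta$, and $\log K_\theta(x,x')$ is $CN$-Lipschitz in $\theta$.

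### 3.2 EM Algorithm for Parameter Estimation

By *weights* we mean an array $v=(v_{k,s})$ that is a probability vector in $k$ for each $s$. A label field is identified with the weights $\mathbf 1[x_s=k]$. Put

$$Q_v(\theta)=\frac1N\sum_{k,s}v_{k,s}\log\phi(y_s;\mu_k,\sigma_k^2),\qquad n_k=\frac1N\sum_sv_{k,s},$$

and let $m_k$ and $V_k$ be the mean and variance of the gray levels under the weights of class $k$. The functions $Q_v$ and $\nabla Q_v$ are $C$-Lipschitz on $\Omega^+$, and

$$\frac{\partial Q_v}{\partial\mu_k}=\frac{n_k(m_k-\mu_k)}{\sigma_k^2},\qquad
\frac{\partial Q_v}{\partial\sigma_k^2}=\frac{n_k\,[V_k+(m_k-\mu_k)^2-\sigma_k^2]}{2\sigma_k^4}.\tag{3}$$

The update $M(v)$ gives class $k$ the mean $m_k$ and the variance $\max(V_k,\sigma_0^2)$. If $n_k=0$, it gives class $k$ the pair $(1/2,1)$. Apart from this convention and the floor, it is the update of [1].

Starting at $\theta\in\Omega_\theta$, move first the means and then the variances linearly to their values in $M(v)$. We call this the *ascent path*. By Equation 3, $Q_v$ does not decrease along it, so $M(v)$ maximizes $Q_v$ on $\Omega_\theta$. Integrating Equation 3 shows that the total gain is at least $\frac14(\min_kn_k)|M(v)-\theta|^2$.

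The exact EM map is $\mathcal M(\theta)=M(v)$, where $v$ consists of the marginals of $\pi_\theta$. We write $\mathcal M_{\gamma'}$ when the class costs are $\gamma'$. For these weights, Jensen's inequality and differentiation give

$$\ell(\theta')-\ell(\theta)\ge Q_v(\theta')-Q_v(\theta),\qquad\nabla\ell(\theta)=\nabla Q_v(\theta).\tag{4}$$

These weights also have $n_k\ge c$. Therefore

$$\ell(\mathcal M(\theta))-\ell(\theta)\ge c\,|\mathcal M(\theta)-\theta|^2\qquad(\theta\in\Omega_\theta).\tag{5}$$

## 4 EM/MPM ALGORITHM

Choose $\Theta(0)\in\Omega_\theta$ and a label field $X(0)$. Stage $p\ge1$ has two steps.

1. Starting from $X(p-1)$, perform $T_p$ sweeps with parameter $\Theta(p-1)$. Call the last label field $X(p)$.
2. Let $v_{k,s}$ be the fraction of these sweeps after which pixel $s$ has label $k$, and set $\Theta(p)=M(v)$.

When $T_p=1$, the second step is $\Theta(p)=M(X(p))$.

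## 5 CONVERGENCE ANALYSIS

No Lipschitz bound on $\mathcal M$ that is uniform in $N$ is available. We therefore allow a small change of its argument, as is customary in nonsmooth optimization [17].

**Definition.** A point $\theta\in\Omega_\theta$ is an *$\varepsilon$-fixed point* if some $\theta'\in\Omega^+$ satisfies

$$|\theta'-\theta|\le\varepsilon,\qquad|\mathcal M(\theta')-\theta|\le\varepsilon.$$

A pair $(\theta,\theta^+)$ is an *$\varepsilon$-EM step* if some $\theta'\in\Omega^+$ and $\gamma'$ satisfy

$$|\theta'-\theta|\le\varepsilon,\qquad|\gamma'-\gamma|\le\varepsilon,\qquad|\mathcal M_{\gamma'}(\theta')-\theta^+|\le\varepsilon.$$

The bounds below are stated in terms of

$$B(\varepsilon)=\exp\big(C_0\,\varepsilon^{-2(d-1)}\big),\qquad0<\varepsilon\le1,\tag{6}$$

where $C_0$ is a sufficiently large constant. It does not depend on $N$, on $y$ or on the scan order.

### 5.1 Analysis of One Sweep of the MPM Algorithm

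**Lemma 1** *For each $\delta\in(0,1]$ there is an $\eta\in[\exp(-C\delta^{-(d-1)}),1]$ such that, for every $\theta\in\Omega_\theta$ and every nonnegative measure $\nu$ on label fields,*

$$\Big\|\frac{\nu K_\theta}{\pi_\theta}\Big\|_{L^2(\pi_\theta)}\le e^{\eta\delta N/2}\,\Big\|\frac{\nu}{\pi_\theta}\Big\|_{L^{2/(1+\eta)}(\pi_\theta)}.\tag{7}$$

This is a hypercontractive inequality with a defect. Entropy contraction for a sweep has been derived from approximate tensorization of entropy [18]. The defect lets us dispense with any such hypothesis. Equation 7 does not imply rapid mixing, but it does force the sampler out of sets whose posterior probability is much less than $e^{-\delta N}$.

### 5.2 Analysis of the EM/MPM Procedure

#### 5.2.1 Many sweeps per stage

**Theorem 1** *Let $0<\varepsilon\le1$ and $T_p\ge B(\varepsilon)$. Given the earlier stages, $(\Theta(p-1),\Theta(p))$ is an $\varepsilon$-EM step with probability at least $1-\exp(-NT_p/B(\varepsilon))$.*

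For a fixed image, $\mathcal M_\gamma(\theta)$ is continuous in $(\theta,\gamma)$. A chain of $P$ such steps therefore tends to the exact EM sequence as $\varepsilon\to0$. This recovers the conclusion of [1, Theorem 2] for the present model, with finite $T_p$ and with probability as close to 1 as desired.

#### 5.2.2 One sweep per stage

**Theorem 2** *Let $T_p=1$ for all $p$, and let $\Theta(0)$ and $X(0)$ be arbitrary. For $0<\varepsilon\le1$, let $G_n$ be the number of $p\in\{1,\dots,n\}$ for which $\Theta(p)$ is not an $\varepsilon$-fixed point. With probability at least $1-e^{-N}$,*

$$G_n\le B(\varepsilon)\Big(1+\frac{n\log N}{N}\Big)\qquad\text{for all }n\ge1.\tag{8}$$

In particular, $G_n\le\varepsilon n$ when $n$ and $N$ are both at least $B(\varepsilon)^3$.

The next theorem identifies the limit and applies to the last iterate. Openness and boundaries are relative to $\Omega_\theta$.

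**Theorem 3** *Let $\theta^*$ be a fixed point of $\mathcal M$ whose variances exceed $\sigma_0^2$. Let $U\subseteq\Omega_\theta$ be an open set containing $\theta^*$ and $\Theta(0)$. Suppose that, for some $\Delta\in(0,1]$ and $\kappa\ge1$,*

*(i) $\ell\le\ell(\Theta(0))-\Delta$ on $\partial U$;*

*(ii) for every $r\ge0$, every $r$-fixed point in $U$ is within $\kappa r$ of $\theta^*$.*

*Then exact EM started at $\Theta(0)$ converges to $\theta^*$.*

*Let $X(0)$ be obtained from any label field by at least $B(\sqrt\Delta)$ sweeps with parameter $\Theta(0)$, and let $T_p=1$ for all $p$. If $0<\varepsilon\le\sqrt\Delta$ and both $P$ and $N$ are at least $B(\varepsilon/\kappa^2)$, then*

$$\Pr\big(|\Theta(P)-\theta^*|\ge\varepsilon\big)\le P\exp(-cN\varepsilon^2/\kappa^2).\tag{9}$$

Conditions (i) and (ii) concern only the likelihood and the exact EM map. They follow from a local contraction property of the kind studied in [19]. Suppose that $|\mathcal M(\theta)-\theta^*|\le\lambda|\theta-\theta^*|$, with $\lambda<1$, on a ball of radius $2R$ about $\theta^*$ that lies in $\Omega_\theta$. Then both conditions hold with $\kappa=3/(1-\lambda)$ and $\Delta=c(1-\lambda)^2R^2$, whenever $|\Theta(0)-\theta^*|\le c(1-\lambda)R$. This is verified at the end of Appendix D.

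## 6 WORST-CASE EXAMPLES

The first example is a low-contrast image on which the variance floor is active. It uses the checkerboard order, which visits all pixels with even coordinate sum before the others.

**Theorem 4** *Let $d\ge2$, $L=2$ and $\gamma=0$, let $\beta$ be large enough in terms of $d$, and use the checkerboard order. For every sufficiently small $\varepsilon$ there are images with $N\to\infty$, and initial values, with the following property. For any choice of the $T_p$, with probability tending to 1, no stage that ends within the first $\exp(c\,\varepsilon^{-2(d-1)})$ sweeps is an $\varepsilon$-EM step or produces an $\varepsilon$-fixed point.*

Hence the power of $\varepsilon$ in Equation 6 cannot be improved in Theorem 1 or Theorem 2.

Since both one sweep and many sweeps work, one might expect every intermediate number to work. The second example shows otherwise.

**Theorem 5** *Let $d=2$, $L=3$, $\gamma=0$ and $T_p=3$ for all $p$, and use the raster order. There are $\beta$, $\sigma_0$ and $\varepsilon_0>0$, and arbitrarily large images with initial values, for which the following holds. For every $P$, with probability at least $1-Pe^{-cN}$, each $p\in\{1,\dots,P\}$ has $|\Theta(p)-\Theta(p-1)|\ge\varepsilon_0$, and $\Theta(p)$ is not an $\varepsilon_0$-fixed point.*

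The value of $\beta$ here is much larger than the value 2.4 used in [1]. The oscillation is caused by averaging: the parameters are fitted mainly to label fields that the sampler has already left. If each stage makes a fixed number $T$ of sweeps and only the last label field enters the update, then Theorems 2 and 3 hold with constants that also depend on $T$. Their proofs apply with $K_\theta^T$ in place of $K_\theta$.

## 7 CONCLUSION

For bounded gray levels and variances bounded below, the EM/MPM algorithm does not need long simulations on large images. One sweep per stage reaches approximate fixed points of EM in a number of stages that does not depend on the image. Under the conditions of Theorem 3 it reaches the EM estimate itself.

These are worst-case bounds, and they are far too large to guide the choice of $P$ in practice. We have not shown that the required image size is optimal, nor that the number of stages in Theorem 3 is. The results concern the parameter estimates and make no claim about the misclassification rate.

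## APPENDIX A: Proof of Lemma 1

**Step 1: a two-block inequality.** Let $\mathsf P$ be a positive law of a finite-valued pair $W=(X,X')$, and let $\mathsf Q$ be another law of $W$. Write $D(\cdot)$ for the relative entropy of a marginal of $\mathsf Q$ with respect to the same marginal of $\mathsf P$. Write $D(\cdot\mid\cdot)$ for the conditional relative entropy, averaged under $\mathsf Q$. Let $\Gamma(\mathsf P)$ be the least constant such that, for all $\mathsf Q$,

$$D(W)\le\Gamma(\mathsf P)\,[D(X'\mid X)+D(X\mid X')].\tag{10}$$

This constant has three properties.

(a) *If $X$ and $X'$ are independent under $\mathsf P$, then $\Gamma(\mathsf P)\le1$.* Indeed, $D(W)=D(X)+D(X'\mid X)$, and $D(X)\le D(X\mid X')$ by convexity.

(b) *If $\mathsf P$ is a product of laws $\mathsf P_j$ of pairs $W_j=(X_j,X_j')$, then $\Gamma(\mathsf P)\le\max_j\Gamma(\mathsf P_j)$.* Write $D(W)=\sum_jD(W_j\mid W_{<j})$ and apply Equation 10 to each term. By convexity,

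$$D(X_j'\mid X_j,W_{<j})\le D(X_j'\mid X,X'_{<j}).$$

The right sides sum to $D(X'\mid X)$. The terms with $X$ and $X'$ exchanged are treated in the same way.

(c) *If $e^{-m}\le\mathsf P/\mathsf P'\le e^m$, then $\Gamma(\mathsf P)\le e^{2m}\Gamma(\mathsf P')$.* With $f=\mathsf Q/\mathsf P$, each of the three divergences in Equation 10 equals

$$\inf_u\mathbb E_{\mathsf P}[f\log(f/u)-f+u].$$

Here $u>0$ ranges over constants, functions of $X$, and functions of $X'$, respectively. These expressions are homogeneous in $f$, so Equation 10 is equivalent to the same inequality for all $f\ge0$. The integrand is nonnegative, so replacing $\mathsf P$ by $\mathsf P'$ changes each expression by a factor of at most $e^m$.

**Step 2: small boxes.** For a box $\Lambda\subseteq S$, consider the posterior on $\Lambda$ that uses only the edges inside $\Lambda$. Let $\mathsf P^\Lambda$ be the joint law of a sample $X$ from it and the result $X'$ of one sweep of $\Lambda$ in the induced order.

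We have $\mathsf P^\Lambda\propto\prod_{s\in\Lambda}\psi_s^\Lambda$. The factor $\psi^\Lambda_s$ is the product of the posterior's single-pixel factor at $s$, the square roots of its edge factors at $s$, and the probability that the update at $s$ returns $x_s'$. It satisfies $|\log\psi_s^\Lambda|\le C$ and involves only the old and new labels of $s$ and its neighbors. It depends on $\Lambda$ only through the set of neighbors of $s$ in $\Lambda$.

Let $\Gamma_j$ be the largest value of $\Gamma(\mathsf P^\Lambda)$ over boxes with sides at most $2^j$. For one pixel, $X$ and $X'$ are independent, so $\Gamma_0\le1$. Cutting a box into at most $2^d$ boxes with sides at most $2^{j-1}$ changes at most $C2^{j(d-1)}$ factors and yields a product law. By (b) and (c),

$$\Gamma_j\le\exp(C2^{j(d-1)})\,\Gamma_{j-1}.$$

Since $d\ge2$, the exponents form a geometric series. Thus $\Gamma(\mathsf P^\Lambda)\le\exp(Cb^{d-1})$ for boxes with sides at most $b$.

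**Step 3: the whole image.** Let $\mathsf P=\mathsf P^S$ and let $b\ge3$ be an integer. Let $R$ be the set of pixels with a coordinate congruent to $0$ or $-1$ modulo $b$. Then $|R|\le3dN/b$, and $S\setminus R$ consists of boxes with sides at most $b$ and mutual distances at least 3.

No factor involves two of these boxes, so they are independent given $W_R=(X_R,X_R')$. The conditional law of a box $\Lambda$ differs from $\mathsf P^\Lambda$ in at most $Cb^{d-1}$ factors. By Step 2, (b) and (c), the conditional law of $W_{S\setminus R}$ satisfies Equation 10 with a constant $\Gamma=\exp(Cb^{d-1})\ge1$. The chain rule then gives

$$D(W_{S\setminus R}\mid W_R)\le\Gamma[D(X'_{S\setminus R}\mid X,X_R')+D(X_{S\setminus R}\mid X',X_R)]\le\Gamma[D(X'\mid X)+D(X\mid X')].$$

Changing $W_R$ affects at most $C|R|$ factors, so each value of $W_R$ has probability at least $e^{-C|R|}$. Hence $D(W_R)\le C|R|\le\delta N$ for a suitable $b\le C/\delta$. Adding the two bounds,

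$$D(W)\le\delta N+\Gamma\,[2D(W)-D(X)-D(X')].$$

Put $\eta=1/\Gamma$. Using $D(X)\le D(W)$ on the left, we obtain

$$(1+\eta)D(X)+D(X')\le2D(W)+\eta\delta N.\tag{11}$$

**Step 4: duality.** Both marginals of $\mathsf P$ equal $\pi_\theta$. For positive functions $f$ and $g$, take $\mathsf Q\propto f(x)g(x')\mathsf P(x,x')$. Then

$$\log\mathbb E_{\mathsf P}[f(X)g(X')]=\mathbb E_{\mathsf Q}\log f(X)+\mathbb E_{\mathsf Q}\log g(X')-D(W).$$

The Gibbs variational inequality gives $\mathbb E_{\mathsf Q}\log f(X)-\alpha D(X)\le\log\|f\|_{1/\alpha}$ for $\alpha>0$, and likewise for $g$. Equation 11 therefore implies

$$\mathbb E_{\mathsf P}[f(X)g(X')]\le e^{\eta\delta N/2}\|f\|_{2/(1+\eta)}\|g\|_2.$$

This extends to nonnegative functions by continuity. For $f=\nu/\pi_\theta$ and $g=\nu K_\theta/\pi_\theta$, the left side is $\|g\|_2^2$, and Equation 7 follows. ∎

## APPENDIX B: Proof of Theorem 1

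For $g\in\mathbb R^L$ with $|g|\le1$, put

$$w_{\theta,g}(x)=w_\theta(x)e^{\sum_sg_{x_s}},\qquad Q_v(\theta,g)=Q_v(\theta)+\sum_kg_kn_k,$$

and define $\ell(\theta,g)$ from $w_{\theta,g}$ as in Equation 2. The corresponding posterior has class costs $\gamma-g$. The bounds of Section 2.2 and Equation 4 remain valid for these functions.

**Lemma 2** *Let $v$ be weights, $\theta\in\Omega_\theta$ and $0<\rho\le c$. Consider the inequality*

$$\ell-Q_v\ \ge\ \ell(\theta)-Q_v(\theta)-\rho.\tag{12}$$

*(a) If it holds on $\Omega^+$ and $\theta=M(v)$, then $\theta$ is a $C\sqrt\rho$-fixed point.*

*(b) If it holds on $\Omega^+\times\{|g|\le1\}$, then $(\theta,M(v))$ is a $C\sqrt\rho$-EM step.*

*Proof.* (a) Let $\theta'$ minimize $\ell(\theta')-Q_v(\theta')+|\theta'-\theta|^2$ over $\Omega^+$. By Equation 12, $|\theta'-\theta|\le\sqrt\rho$, so $\theta'$ is an interior point. Let $v'$ be the marginals of $\pi_{\theta'}$. Setting the gradient to zero and using Equation 4 gives $|\nabla Q_{v'}(\theta')-\nabla Q_v(\theta')|\le2\sqrt\rho$. Hence

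$$|\nabla Q_{v'}(\theta)-\nabla Q_v(\theta)|\le C\sqrt\rho.$$

At $\theta=M(v)$, the derivative of $Q_v$ in $\mu_k$ is zero. Its derivative in $\sigma_k^2$ is zero, or else it is negative and $\sigma_k^2=\sigma_0^2$. Since $n_k'\ge c$, Equation 3 gives $|m_k'-\mu_k|\le C\sqrt\rho$ and $V_k'\le\sigma_k^2+C\sqrt\rho$. It also gives $V_k'\ge\sigma_k^2-C\sqrt\rho$ unless $\sigma_k^2=\sigma_0^2$. In either case $|M(v')-\theta|\le C\sqrt\rho$.

(b) Minimize in the same way over $(\theta',g)$, with penalty $|\theta'-\theta|^2+|g|^2$. The minimizer is within $\sqrt\rho$ of $(\theta,0)$. Let $v'$ be its posterior marginals. At the minimizer, the gradients of $Q_v$ and $Q_{v'}$ differ by at most $2\sqrt\rho$. Thus each of

$$n_k,\qquad n_k(m_k-\mu_k'),\qquad n_k[V_k+(m_k-\mu_k')^2]$$

changes by at most $C\sqrt\rho$ when $v$ is replaced by $v'$. Since $n_k'\ge c$ and $\rho$ is small, $|M(v)-M(v')|\le C\sqrt\rho$. ∎

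We now prove Theorem 1. Condition on the earlier stages, and write $\theta=\Theta(p-1)$ and $T=T_p$. Let $X^1,\dots,X^T$ be the label fields of the stage. Take $\delta=c\varepsilon^2$, and take $\eta$ from Lemma 1.

For a function $H$ of the label field, let $\nu_1$ be the law of $X^1$ and let $\nu_{t+1}=(e^{\eta H/2}\nu_t)K_\theta$. Equation 7 and Hölder's inequality give

$$\|\nu_{t+1}/\pi_\theta\|_2\le\big(e^{\delta N}\,\mathbb E_{\pi_\theta}e^H\big)^{\eta/2}\|\nu_t/\pi_\theta\|_2.$$

We have $\|\nu_1/\pi_\theta\|_2\le e^{CN}$. The total mass of $\nu_{T+1}$ equals $\mathbb E\exp(\frac\eta2\sum_tH(X^t))$ and is at most $\|\nu_{T+1}/\pi_\theta\|_2$. By Markov's inequality,

$$\Pr\Big(\frac1T\sum_tH(X^t)\ge\log\mathbb E_{\pi_\theta}e^H+2\delta N\Big)\le e^{CN-\eta\delta NT/2}.$$

Take $H=\log(w_{\theta',g}/w_\theta)$. The average on the left is $N[Q_v(\theta',g)-Q_v(\theta)]$, and $\log\mathbb E_{\pi_\theta}e^H=N[\ell(\theta',g)-\ell(\theta)]$. Take a union bound over a $c\delta$-net of pairs $(\theta',g)$ and use the Lipschitz bounds. The hypothesis of Lemma 2(b) then holds with $\rho=3\delta$, except with probability

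$$(C/\delta)^{3L}e^{CN-\eta\delta NT/2}.$$

For $T\ge B(\varepsilon)$ and $C_0$ large, this is at most $e^{-NT/B(\varepsilon)}$. ∎

## APPENDIX C: Proof of Theorem 2

For $p\ge1$, the fields $X(p)$ form a Markov chain with transition matrix $K(x,\cdot)=K_{M(x)}(x,\cdot)$. Put

$$\bar w(x)=w_{M(x)}(x)=\max_{\theta\in\Omega_\theta}w_\theta(x).$$

For a nonnegative measure $\nu$ with total mass $|\nu|$, define

$$\|\nu\|_\theta^2=\sum_x\frac{\nu(x)^2}{w_\theta(x)},\qquad\|\nu\|_*^2=\sum_x\frac{\nu(x)^2}{\bar w(x)}.$$

Then $\|\nu\|_*\le\|\nu\|_\theta$, and Jensen's inequality gives $\|\nu K_\theta\|_\theta\le\|\nu\|_\theta$. Equation 7 and the interpolation bound $\|f\|_{2/(1+\eta)}\le\|f\|_1^\eta\|f\|_2^{1-\eta}$ give

$$\|\nu K_\theta\|_\theta^2\le\big(e^{\delta N}|\nu|^2/Z_\theta\big)^\eta\,\|\nu\|_\theta^{2(1-\eta)}.\tag{13}$$

**Step 1: cells.** Fix $r\in(0,1]$. Put two label fields in the same *cell* if they agree in all of the following:

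- the integer parts of the $3L$ sums $\sum_{s:x_s=k}y_s^j$, $j=0,1,2$;
- the integer parts of the coordinates of $NM(x)$;
- whether $M(x)$ is an $r$-fixed point.

There are at most $N^C$ cells. Call a cell *good* if its values $M(x)$ are $r$-fixed points, and *bad* otherwise. Choose $x_A$ in each cell $A$, and let $\theta_A=M(x_A)$.

For $x\in A$ we have $|M(x)-\theta_A|\le C/N$. Therefore $\bar w(x)\le Cw_{\theta_A}(x)$ and $K(x,\cdot)\le CK_{\theta_A}(x,\cdot)$. For $\nu$ supported on $A$, it follows that

$$\|\nu K\|_{\theta_A}\le C\|\nu\|_*,\qquad
\|\nu K\|_{\theta_A}^2\le C\big(e^{\delta N}|\nu|^2/Z_{\theta_A}\big)^\eta\|\nu\|_*^{2(1-\eta)}.\tag{14}$$

**Step 2: bad cells contract the norm.** For $x\in A$ we have $|Q_x-Q_{x_A}|\le C/N$ on $\Omega^+$. So, for every $\theta\in\Omega^+$,

$$Z_\theta\ge\sum_{x\in A}w_\theta(x)\ge c_1\,\pi_{\theta_A}(A)\,Z_{\theta_A}\,e^{N[Q_{x_A}(\theta)-Q_{x_A}(\theta_A)]}.$$

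Take $\delta=cr^2$. If $c_1\pi_{\theta_A}(A)\ge e^{-2\delta N}$, then Lemma 2(a) applies with $\rho=2\delta$, and $\theta_A$ is an $r$-fixed point. Every bad cell therefore has $\pi_{\theta_A}(A)\le Ce^{-2\delta N}$.

For $\nu$ supported on $A$, the Cauchy–Schwarz inequality gives $|\nu|^2\le C\|\nu\|_*^2Z_{\theta_A}\pi_{\theta_A}(A)$. Substituting in Equation 14,

$$\|\nu K\|_*^2\le Ce^{-\eta\delta N}\|\nu\|_*^2\qquad\text{if }A\text{ is bad.}\tag{15}$$

**Step 3: counting.** Let $r=\varepsilon$ and $q=e^{\eta\delta N/2}$. With $G_0=0$, define

$$\nu_n(x)=\mathbb E\big[q^{G_{n-1}}\mathbf 1[X(n)=x]\big].$$

Writing $\nu^A$ for the restriction of $\nu$ to $A$, we have

$$\nu_{n+1}=\sum_{A\text{ good}}\nu_n^AK+q\sum_{A\text{ bad}}\nu_n^AK.$$

Equations 14 and 15 give $\|\nu_{n+1}\|_*\le N^C\|\nu_n\|_*$. Also $\|\nu_1\|_*\le e^{CN}$, and $|\nu|\le e^{CN}\|\nu\|_*$ for every $\nu$. Hence

$$\mathbb E\,q^{G_n}=|\nu_{n+1}|\le e^{CN}N^{Cn}.$$

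By Markov's inequality, $q^{G_n}$ exceeds $2^ne^N$ times this bound with probability at most $2^{-n}e^{-N}$. Summing over $n$ and taking logarithms, with probability at least $1-e^{-N}$ we have

$$G_n\le\frac{C}{\eta\delta}\Big(1+\frac{n\log N}N\Big)\qquad\text{for all }n.$$

Finally, $C/(\eta\delta)\le B(\varepsilon)$ when $C_0$ is large. ∎

## APPENDIX D: Proof of Theorem 3

Put $\ell_0=\ell(\Theta(0))-\Delta$, $\ell^*=\ell(\theta^*)$ and $U_0=\{\theta\in U:\ell(\theta)>\ell_0\}$.

**Step 1: exact EM.** Let $\theta\in U_0$. By Equation 4, $\ell\ge\ell(\theta)$ on the ascent path from $\theta$ to $\mathcal M(\theta)$. By (i) the path cannot meet $\partial U$, so $\mathcal M(\theta)\in U_0$.

The point $\theta$ is an $r$-fixed point for $r=|\mathcal M(\theta)-\theta|$. So (ii) and Equation 5 give

$$\ell(\mathcal M(\theta))-\ell(\theta)\ge c_2\kappa^{-2}|\theta-\theta^*|^2.$$

Since $\ell$ is bounded, every EM sequence in $U_0$ converges to $\theta^*$, and $\ell$ increases along it to $\ell^*$. This proves the first of the bounds

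$$\ell^*-\ell(\theta)\ge c_2\kappa^{-2}|\theta-\theta^*|^2\ \text{ on }U_0,\qquad\ell^*-\ell(\theta)\le C|\theta-\theta^*|^2\ \text{ on }\Omega_\theta.\tag{16}$$

The second follows from Equation 4 at $\theta^*$. There $\nabla Q_v=0$, because $\theta^*$ is a fixed point whose variances exceed the floor.

**Step 2: choice of constants.** Let

$$\zeta=\min(1/4,\,c_2/2)\,\varepsilon^2/\kappa^2,\qquad\bar F=\ell^*-\zeta.$$

Then $\zeta\le\Delta/4$ and $\bar F\ge\ell_0+\Delta/2$. Use the cells of Appendix C with $r=c\varepsilon/\kappa^2$, and the corresponding $\delta$ and $\eta$. Split each cell according to whether $M(x)\in U$, which does not affect Equations 14 and 15. If the constant in $r$ is small, then (ii) and Equation 16 show that every good cell with $\theta_A\in U$ has

$$\ell(\theta_A)\ge\ell^*-C\kappa^2r^2\ge\bar F+2\delta.$$

**Step 3: the burn-in.** Let $\lambda_t$ be the law of the label field after $t$ sweeps with parameter $\Theta(0)$, and put $f_t=-N^{-1}\log\|\lambda_t\|^2_{\Theta(0)}$. Apply Equation 13 with $\Delta/4$ in place of $\delta$, and call the resulting exponent $\eta_0$. Then

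$$f_{t+1}\ge(1-\eta_0)f_t+\eta_0(\ell_0+3\Delta/4),\qquad f_0\ge-C.$$

Thus $f_t\ge\ell_0+\Delta/2$ for all $t\ge B(\sqrt\Delta)$. This applies to the law of $X(1)$.

**Step 4: growth of the free energy.** Define

$$\nu_p(x)=\Pr\big(X(p)=x,\ \Theta(1),\dots,\Theta(p)\in U\big),\qquad F_p=-\frac1N\log\|\nu_p\|_*^2.$$

By Step 3, $F_1\ge\ell_0+\Delta/2$. We have $\nu_{p+1}\le\sum_A\nu_p^AK$, where only cells with $\theta_A\in U$ contribute. Use Equation 15 on bad cells, and the second bound in Equation 14, with $|\nu_p^A|\le1$, on good cells. The result is

$$F_{p+1}\ge\min\{F_p,\ (1-\eta)F_p+\eta\bar F\}+\eta\delta-\frac{C\log N}N\ \ge\ \min(F_p,\bar F)+\frac{\eta\delta}2.$$

The last inequality uses $N\ge B(\varepsilon/\kappa^2)$. It follows that $F_p\ge\ell_0+\Delta/2$ for all $p$, and that $F_P\ge\bar F$ for $P\ge B(\varepsilon/\kappa^2)$.

**Step 5: leaving $U$ is unlikely.** Let $\mathcal E=\{x:M(x)\notin U\}$ and $\theta\in U$. For $x\in\mathcal E$, the ascent path from $\theta$ to $M(x)$ meets $\partial U$ at some $\theta'$, and $w_{\theta'}(x)\ge w_\theta(x)$. Approximate $\theta'$ by a point of a $1/N$-net of $\partial U$ with at most $N^C$ points. By (i),

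$$\sum_{x\in\mathcal E}w_\theta(x)\le N^Ce^{N\ell_0}.$$

By the Cauchy–Schwarz inequality and Equation 14, the probability of a first exit at stage $p+1$ is at most

$$\sum_A\|\nu_p^AK\|_{\theta_A}\,N^Ce^{N\ell_0/2}\le N^Ce^{-N(F_p-\ell_0)/2}\le N^Ce^{-N\Delta/4}.$$

Step 3 gives the same bound for an exit at stage 1.

**Step 6: the last iterate.** Let $\mathcal D=\{x:\ell(M(x))\le\ell^*-2\zeta\}$. Summing over the cells that meet $\mathcal D$ gives

$$\sum_{x\in\mathcal D}\bar w(x)\le N^Ce^{N(\ell^*-2\zeta)}.$$

Since $F_P\ge\bar F$, the Cauchy–Schwarz inequality yields $\nu_P(\mathcal D)\le N^Ce^{-N\zeta/2}$.

If no exit has occurred and $X(P)\notin\mathcal D$, then $\Theta(P)\in U_0$, and $|\Theta(P)-\theta^*|<\varepsilon$ by Equation 16. The total failure probability is at most $2PN^Ce^{-N\zeta/2}\le Pe^{-N\zeta/4}$. This is Equation 9. ∎

It remains to verify the remark after Theorem 3. Let $U$ be the open ball of radius $R$ about $\theta^*$. Condition (ii) is trivial for $r\ge R$. For $r<R$, the point $\theta'$ in the definition of an $r$-fixed point satisfies

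$$(1-\lambda)|\theta'-\theta^*|\le|\mathcal M(\theta')-\theta'|\le2r,$$

which gives (ii). EM started on $\partial U$ converges to $\theta^*$, so Equation 5 gives $\ell\le\ell^*-c(1-\lambda)^2R^2$ there. Together with the second bound in Equation 16, applied at $\Theta(0)$, this gives (i).

## APPENDIX E: Proof of Theorem 4

Let $a=100\varepsilon$, with $a\le\sigma_0$, and let $S=\{1,\dots,4m\}^d$. The gray level is $0$ on the dark half $\{s_1\le2m\}$ and $a$ on the bright half. Initially the dark half has label 1 and the bright half has label 2, except that the labels are reversed where $s_2\le m$. Let

$$\Theta(0)=M(X(0))=(a/4,\ \sigma_0^2,\ 3a/4,\ \sigma_0^2).$$

Put $h=a^2/(2\sigma_0^2)$ and $n=\lfloor\exp(c\,\varepsilon^{-2(d-1)})\rfloor$.

**Step 1: a weak field changes few labels.** Call the two labels minus and plus. Consider the sampler in a cube $W$ of radius $2n$, with minus outside $W$ and a weight $e^h$ for each plus label.

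A *droplet* $D$ is a connected component of plus labels together with the finite components of its complement. Its edge boundary satisfies $|\partial D|\ge|D|^{(d-1)/d}$. We use the standard Peierls count [20]: for a constant $C_d$ depending only on $d$, at most $C_d^{\,j}$ finite connected sets with connected complement contain a given pixel and have $j$ boundary edges.

Let $\mathcal R$ be the set of configurations in which every droplet has at most $h^{-d}$ pixels. Changing a plus to a minus preserves $\mathcal R$. Let $\bar\pi$ be the Gibbs distribution conditioned on $\mathcal R$.

Reversing all labels in a droplet $D$ also preserves $\mathcal R$, because the new droplets lie inside $D$. It multiplies the weight by at least $e^{\beta|\partial D|-h|D|}\ge e^{(\beta-1)|\partial D|}$. For large $\beta$ and every $j\ge1$, therefore,

$$\bar\pi\big(\text{a given pixel lies in a droplet with }|\partial D|\ge j\big)\le\sum_{i\ge j}(C_de^{1-\beta})^i\le10^{-4j}.\tag{17}$$

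Suppose that changing pixel $s$ to plus leads out of $\mathcal R$. The new droplet has more than $h^{-(d-1)}$ boundary edges. Each of them is incident to $s$ or lies on the boundary of the old droplet of one of the at most $2d$ components adjacent to $s$. By Equation 17, this situation has $\bar\pi$-probability at most $\exp(-ch^{-(d-1)})$ when $h$ is small.

The sampler for $\bar\pi$, started from $\bar\pi$, is stationary. It agrees with the unconstrained sampler until it visits a pixel in the situation just described. By monotonicity, starting from all minus can only reduce the set of plus labels. So, from that start, a given pixel is plus after any given sweep $t\le n$ with probability at most

$$10^{-4}+n|W|\exp(-ch^{-(d-1)})\le2\cdot10^{-4},$$

provided that $\varepsilon$ and the constant in the definition of $n$ are small.

**Step 2: the estimates barely move.** As long as neither class is empty, both means lie in $[0,a]$ and both variances equal $\sigma_0^2$. The log-likelihood ratio at each pixel is then at most $h$ in absolute value. With common random numbers, the labels of the algorithm are sandwiched between those of the two samplers with constant fields $h$ and $-h$ started at $X(0)$.

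In the checkerboard order, the label of a pixel in these two samplers during the first $n$ sweeps depends only on initial labels and random numbers within distance $2n$. Step 1 therefore applies to all but a fraction $O(n/m)$ of the pixels, with minus standing for the pixel's initial label. The same finite range of dependence allows Chebyshev's inequality to be used. With probability tending to 1 as $m\to\infty$, at most $N/1000$ labels differ from $X(0)$ after each of the first $n$ sweeps. On this event no class becomes empty, and both means stay within $\varepsilon$ of their initial values.

**Step 3: exact EM does move.** Suppose that, on this event, some stage is an $\varepsilon$-EM step or produces an $\varepsilon$-fixed point. Then there are $\theta'\in\Omega^+$ and $\gamma'$ such that both $\theta'$ and $\mathcal M_{\gamma'}(\theta')$ have means within $0.02a$ of $a/4$ and $3a/4$.

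Let $n_k$ and $m_k$ be the class proportions and means of this exact update. From $n_1m_1+n_2m_2=a/2$ we get $n_1,n_2\ge0.46$. The posterior proportion of class 1 in the bright half is thus $2n_1m_1/a>0.2$. In the same way, the proportion of class 2 in the dark half exceeds $0.2$.

Let $H(y)$ be the single-pixel log-odds in favor of class 2 under $(\theta',\gamma')$. Then

$$H(a)-H(0)=\frac{a(a-2\mu_1')}{2\sigma_1'^2}+\frac{a(2\mu_2'-a)}{2\sigma_2'^2}\ge\frac{a^2}5.$$

So there is a constant field $u\ge a^2/10$ that favors class 2 on the bright half, or one that favors class 1 on the dark half.

Condition on the labels of the other half. Let $\Psi(u)$ be the log partition function per pixel of the half in question. It is convex, and $\Psi'(u)$ is the expected proportion of the favored class. Let $\Psi_+$ be the same function when the half is surrounded by the favored label. Then $|\Psi-\Psi_+|\le C/m$. The argument for Equation 17, with no field and no constraint, gives $\Psi_+'(0)\ge0.99$. For large $m$,

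$$\Psi'(u)\ge\frac{\Psi(u)-\Psi(0)}u\ge0.99-\frac{C}{ma^2}>0.9.$$

This contradicts the proportions found above. ∎

## APPENDIX F: Proof of Theorem 5

Let $J$ be a large integer, and put $E=J/90$, $\beta=E/2$ and $\sigma_0=1/J$. The symbols $O$ and $o$ refer to $J\to\infty$. Rows are scanned from top to bottom, each from left to right.

**Step 1: the image.** The image consists of copies of a rectangular tile with $O(J)$ pixels. Each tile contains the following.

- There are $J$ *dots*, which are single pixels of gray level 0.
- There is one *hook* $g_1,\dots,g_{42}$. The pixel $g_2$ is directly above $g_1$, the pixel $g_3$ is directly above $g_2$, and $g_4,\dots,g_{42}$ run to the right of $g_3$. The gray level is $0.2$ at $g_1$ and $0.1$ on the rest of the hook, so the squared gray levels sum to $0.45$.
- All other pixels are *background*, with gray level 1. The hook and each dot are surrounded by background of the same tile.

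A tile is *clean* if the pixels with label 3 are exactly its background pixels.

Write $\sigma_j^2=0.45/(J\lambda_j)$ for $j=1,2$, and let $\{k,k'\}=\{1,2\}$. Say that $\theta\in\Omega_\theta$ has *type* $k$ if

$$\lambda_k\in[0.86,0.92],\quad\lambda_{k'}\in[1.12,1.21],\quad\mu_1,\mu_2\le10/J,\quad\mu_3\ge1-1/J,\quad\sigma_3^2=\sigma_0^2.$$

Start with clean tiles, all hooks labeled 2, and $\Theta(0)$ of type 1. We show that the type alternates.

**Step 2: single updates.** Let $\theta$ have type $k$. The negative log-likelihood of gray level $y$ in class $j\in\{1,2\}$ is $100E\lambda_jy^2+O(\log J)$. In class 3 it is $O(\log J)$ for $y=1$, and at least $J^2/4$ for $y\le0.2$.

Up to $O(\log J)$, label $k$ is therefore favored over $k'$ by at least $0.8E$ at $g_1$. On the rest of the hook it is favored by between $0.2E$ and $0.35E$. Since $\beta=0.5E$, each of the following rules holds with probability at least $1-\xi$, where $\xi$ is exponentially small in $J$.

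1. Whatever its neighbors are, a background pixel receives label 3, and any other pixel does not.
2. In a clean tile, $g_1$ receives label $k$.
3. In a clean tile, any other hook pixel receives $k$ if one of its neighbors on the hook has label $k$, and receives $k'$ otherwise.

A dot in a clean tile receives label $k$ with probability

$$q=\frac{\sqrt{\lambda_k}}{\sqrt{\lambda_1}+\sqrt{\lambda_2}}+o(1)\in[0.457,0.476].$$

Generate each update from a uniform random number by inverting the distribution function. Call the update a *fault* if that number is outside $(\xi,1-\xi)$. An update that is not a fault obeys the three rules.

**Step 3: one stage.** One sweep without faults makes a tile clean. In a clean tile, a stage of type $k$ without faults leaves the whole hook with label $k$.

Suppose that the hook begins such a stage with label $k'$ throughout. The first sweep changes only $g_1$, the second changes only $g_2$, and the third changes $g_3,\dots,g_{42}$. Averaged over the three sweeps, the share of the hook's squared gray levels that goes to class $k$ is

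$$\frac{0.04+0.05+0.45}{3\cdot0.45}=\frac25.$$

If the types have alternated so far, this is what happens in every tile that has no fault in the current stage or in the two before it.

**Step 4: the update.** By Hoeffding's inequality, the following holds except with probability $e^{-cN}$, where $c$ depends on $J$ and $N$ is large. The tiles with a fault in those three stages form a fraction $O(J\xi)$ of all tiles, and a fraction $q+o(1)$ of the dot updates in the stage return $k$.

Per tile, class $k$ then has total weight $(q+o(1))J$ and weighted sum of squares $0.45\cdot\frac25+o(1)$. For class $k'$ these quantities are $(1-q+o(1))J$ and $0.45\cdot\frac35+o(1)$. In each of the two classes the weighted sum of gray levels is at most $4.3+o(1)$, so both new means are at most $10/J$. The new variances correspond to

$$\lambda_k=\frac{q}{2/5}+o(1)\in[1.14,1.20],\qquad\lambda_{k'}=\frac{1-q}{3/5}+o(1)\in[0.87,0.91].$$

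Class 3 has mean $1-O(J\xi)$ and weighted variance $O(J\xi)$, which is below the floor. Thus the new estimate has type $k'$. By a union bound, the types alternate for $P$ stages with probability at least $1-Pe^{-cN}$.

**Step 5: these are not approximate fixed points.** Let $\varepsilon_0=J^{-4}$. Vectors of different types are more than $\varepsilon_0$ apart. The likelihood estimates of Step 2 remain valid for any $\theta'$ within $\varepsilon_0$ of a vector $\theta$ of type $k$.

Under $\pi_{\theta'}$, a given tile is therefore clean except with probability exponentially small in $J$. Given that it is clean, labeling the whole hook $k$ minimizes the interaction energy and also the energy of each hook pixel, the latter by a margin of order $J$. So the hook has label $k$ throughout, again except with exponentially small probability.

Class $k'$ consequently has weight of order $J$ per tile, from the dots, and an exponentially small weighted sum of squares. Its variance in $\mathcal M(\theta')$ is the floor $J^{-2}$, whereas its variance in $\theta$ is at least $0.37/J$. Hence $\theta$ is not an $\varepsilon_0$-fixed point. ∎
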